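# Limits of Distributed Dependence Estimation with Groups of Identical One-Bit Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Varshney and Zhu estimate the dependence between sensors by time-sharing several groups of one-bit quantizers. We determine how far this approach can go when, as in their example, the sensors within each group use the same quantizer. Consider $L\ge2$ equicorrelated Gaussian sensors with known marginals and a correlation in a compact subinterval of $(0,1)$. Over all measurable quantizers, the largest Fisher information per snapshot has order exactly $L^{3/4}$. With $N$ independent snapshots and any number of groups fixed in advance, the minimax mean squared error has order

$$\frac1{NL^{3/4}}+\frac1{N^4\log^2(e+L/N^4)}.$$

A single square-wave quantizer attains this rate. In particular, one snapshot of identically quantized bits permits consistent estimation if the quantizer depends on $L$, although this is impossible with a fixed threshold. For the Clayton copula with a fixed positive parameter and known marginals, the largest information is $o(L)$ but at least $L^{1-o(1)}$. In both models, splitting two thresholds across the sensors gives order $L$.

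**Keywords:** Distributed estimation; dependent observations; identical quantizers; Fisher information; minimax risk

## 1 Introduction

In a large sensor network it is convenient to give every sensor the same quantizer. For conditionally independent and identically distributed observations this choice is well justified, both in detection [12] and under Fisher information criteria in estimation [13]. The design of the common quantizer is studied in [5]. Counterexamples in [13] show that identical quantizers need not be optimal under dependence.

Shen, Varshney and Zhu [10] estimate marginal and dependence parameters by using different groups of one-bit quantizers at different times. They prove that the asymptotic variance of the maximum likelihood estimator is the inverse of the weighted mean of the groups' Fisher informations. Their theorem keeps the number of sensors fixed and allows arbitrary measurable quantizers. Their example uses a Clayton copula and four groups, each with a threshold common to both sensors. The quantizer thus varies over time but not across sensors.

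The closest result for many sensors is due to Weng and Feng [14]. They show that the common correlation cannot be estimated consistently from one snapshot of bits produced by a common fixed threshold, whereas three-level data give the parametric rate. This leaves open what arbitrary one-bit quantizers, multiple groups and repeated snapshots can achieve.

We answer this question for equicorrelated Gaussian observations with known marginals and correlation bounded away from 0 and 1. Our main result, Theorem 2, gives the minimax risk up to constants for every $N\ge1$ and $L\ge2$, over all estimators and all nonadaptive groups of identical quantizers. The rate changes at $N\asymp L^{1/4}$. The table summarizes the Fisher information per snapshot at a fixed parameter as $L\to\infty$. Its middle row is new, and the other two rows are analogues of the findings in [14].

| Design | Gaussian | Clayton |
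|---|---|---|
| Common fixed threshold | $O(1)$ | $O(1)$ |
| Best common quantizer | $\asymp L^{3/4}$ | $o(L)$, and $\ge Le^{-C\sqrt{\log L}}$ |
| Two thresholds, each at half of the sensors | $\asymp L$ | $\asymp L$ |

The exponent $3/4$ has a simple interpretation. The fraction of ones measures a response curve at an unobserved common factor. Where the curve has nonzero slope, a shift of the factor imitates a change of correlation. Only windows of width $L^{-1/4}$ around critical points supply information of order $L$. The main difficulty is to rule out better quantizers with very flat or rapidly oscillating responses.

Several ingredients have precedents. Lemma 1 adapts the variational bound for the Fisher information of a marginal in [1]. Periodic one-bit quantizers appear in [2], logarithmic rates for estimating a noise level from high frequencies in [3], and fast rates at density singularities in [4]. Lemma 4 uses classical estimates for logarithmic derivatives [6, 8]. Bounds on zeros of solutions of parabolic equations in terms of their growth appear in [7].

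Section 2 formulates the problem. Section 3 presents the scheme and proves the Gaussian results. Section 4 treats thresholds and the Clayton copula, and Section 5 concludes.

## 2 Problem formulation

At time $n=1,\dots,N$, sensor $i=1,\dots,L$ observes

$$Y_{in}=W_n+\sqrt{1-\rho}\,Z_{in},\qquad W_n\sim\mathcal N(0,\rho),\quad Z_{in}\sim\mathcal N(0,1),\tag{1}$$

where all $W_n$ and $Z_{in}$ are independent. The unknown correlation lies in $\Theta=[\rho_0,\rho_1]$, with $0<\rho_0<\rho_1<1$. An equicorrelated Gaussian copula with known continuous marginals reduces to (1) by a transformation at each sensor. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Theta$ unless stated otherwise.

A quantizer is a measurable function $f:\mathbb R\to[0,1]$. A sensor observing $y$ sends 1 with probability $f(y)$, using independent randomness. Indicator functions give deterministic quantizers. A *design* is a sequence $f_1,\dots,f_N$ fixed in advance, with all sensors using $f_n$ at time $n$. This allows any number of groups, in any proportions. The minimax risk is

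$$R(N,L)=\inf_{f_1,\dots,f_N}\ \inf_{\hat\rho}\ \sup_{\rho\in\Theta}E_\rho(\hat\rho-\rho)^2,$$

where $\hat\rho$ may use all $NL$ bits.

The bits in one snapshot are exchangeable, so their sum $S$ is sufficient. Given $W=w$, it is binomial with parameters $L$ and

$$p(w,\rho)=Ef(w+\sqrt{1-\rho}\,Z).$$

Let $\mu$ be the density of $W$. For functions of $(w,\rho)$, a prime denotes $\partial_w$ and a dot denotes $\partial_\rho$. Then

$$\dot p=-p''/2,\qquad \dot\mu=\mu''/2.\tag{2}$$

Put $q=p(1-p)$. Apart from the uninformative cases $f=0$ and $f=1$ almost everywhere, $q>0$.

Let $P_\rho^f$ be the law of $S$ and $\mathcal I_L(\rho;f)$ its Fisher information. Cauchy–Schwarz gives

$$\big(\partial_\rho Eg(S)\big)^2\le\mathcal I_L\,Eg(S)^2,\qquad \mathrm{TV}(P^f_\rho,P^f_{\rho+\delta})\le\frac12\int_\rho^{\rho+\delta}\sqrt{\mathcal I_L},\tag{3}$$

where TV is total variation distance. The next lemma expresses the freedom to shift the common factor.

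**Lemma 1.** *For every bounded $C^1$ function $v(w)$ with bounded derivative,*

$$\sqrt{\mathcal I_L}\le\left(L\,E\frac{(\dot p+vp')^2}{q}\right)^{1/2}+\left(E\frac{(\dot\mu+(v\mu)')^2}{\mu^2}\right)^{1/2}.$$

***Proof:*** Let $G(p)=Eg(\mathrm{Bin}(L,p))$. The binomial Fisher information is $L/q$, so $(dG/dp)^2\le(L/q)E[g(S)^2\mid W]$. Adding $\int(G(p)v\mu)'\,dw=0$ to the derivative of $Eg(S)$ gives

$$\partial_\rho Eg(S)=E\Big[\frac{dG}{dp}(\dot p+vp')\Big]+E\Big[G\,\frac{\dot\mu+(v\mu)'}\mu\Big].$$

Apply Cauchy–Schwarz to both terms and take $g$ to be the score. $\square$

Taking $v=0$ gives $\mathcal I_L\le CL$, the order available from raw data. We ask how close identical quantizers can come to this, and how many snapshots are needed to realize their information.

## 3 Minimax estimation with identical quantizers

The following scheme uses one deterministic group.

1. Set $\omega_0^2=2/(1-\rho_1)$ and $\omega^2=\omega_0^2+\frac12\log_+(L/N^4)$, where $\log_+=\max(\log,0)$. Every sensor uses $f_\omega(y)=\mathbf 1\{\cos\omega y\ge0\}$.
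2. The fusion center computes $T_n=(S_n-L/2)/\sqrt L$ and $\hat\ell=\log\big(N^{-1}\sum_n\cosh T_n\big)$.
3. It returns the point $\hat\rho\in\Theta$ at which $\ell(\rho)=\log E_\rho\cosh T_1$ is closest to $\hat\ell$.

**Theorem 1.** *In model (1), for all $L\ge2$ and $\rho\in\Theta$,*

$$cL^{3/4}\le\mathcal I_L(\rho;f_{\omega_0})\le\sup_f\mathcal I_L(\rho;f)\le CL^{3/4}.$$

**Theorem 2.** *In model (1), for all $N\ge1$ and $L\ge2$,*

$$R(N,L)\asymp\frac1{NL^{3/4}}+\frac1{N^4K^2},\qquad K=\log(e+L/N^4).$$

*The scheme above attains this order.*

We begin with a refined form of the upper bound in Theorem 1.

**Lemma 2.** *Let $M=|p'|+|p''|+|p'''|$. For every quantizer, $M\le C$ and*

$$\mathcal I_L\le C+CL^{3/4}E\big[M^{1/4}(1+W^2)\big].$$

***Proof:*** With $H_j$ the Hermite polynomials, $p^{(j)}=(1-\rho)^{-j/2}E[f(w+\sqrt{1-\rho}Z)H_j(Z)]$. Hölder's inequality, applied to $f$ and to $1-f$, gives $M\le Cq^{6/7}$. Define

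$$s=p'/\sqrt q,\qquad k=p''/\sqrt q,\qquad\beta=q'/(2q).$$

Then $s'=k-\beta s$ and $k'=p'''/\sqrt q-\beta k$, so

$$|k|+|k'|+|s'|+|\beta k|\le C\big(Mq^{-1/2}+M^2q^{-3/2}\big)\le CM^{1/4}\le C.\tag{4}$$

Let $\varepsilon=L^{-1/4}$ and $\gamma(s)=\varepsilon^4/(s^2+\varepsilon^2)^2$, and choose

$$v=\frac{ks}{2(s^2+\varepsilon^2)}.$$

By (2) and direct differentiation,

$$\frac{(\dot p+vp')^2}q=\frac{k^2\gamma(s)}4,\qquad |v|\le\frac{|k|}\varepsilon,\qquad |v'|\le\frac{|k'|}\varepsilon+\frac{|ks'|}{s^2+\varepsilon^2}.$$

Since $(s^2+\varepsilon^2)^{-2}=L\gamma(s)$ and $\mu'/\mu=-w/\rho$, Lemma 1 and (4) yield

$$\mathcal I_L\le C+CL\,E[k^2\gamma(s)]+C\sqrt L\,E[M^{1/4}(1+W^2)].$$

Put $\Gamma(s)=\int_0^s\gamma$. Both $|\Gamma(s)|$ and $|s\gamma(s)|$ are at most $\varepsilon$. Substituting $k^2=ks'+\beta ks$ and integrating by parts,

$$E[k^2\gamma(s)]=-E[\Gamma(s)(k'-kW/\rho)]+E[\beta k\,s\gamma(s)]\le C\varepsilon E[M^{1/4}(1+W^2)].\qquad\square$$

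Next we analyze the square wave. Write $a=e^{-\omega^2(1-\rho)/2}$ and $b=b(\rho)=a\sqrt L$. The Fourier series of $f_\omega$ gives

$$\sqrt L\,(p-\tfrac12)=b\,\psi(\omega w),\qquad \psi(x)=\frac2\pi\sum_{j\ge0}\frac{(-1)^ja^{4j(j+1)}}{2j+1}\cos(2j+1)x.$$

Let $A=b\psi(0)$ and $m=E_\rho\cosh T$, where $T=(S-L/2)/\sqrt L$.

**Lemma 3.** *If $L\ge2$ and $\omega_0^2\le\omega^2\le\omega_0^2+\log L$, then on $\Theta$,*

$$m\asymp e^Ab^{-1/2},\qquad E\cosh^2T\le C\sqrt b\,m^2,\qquad \ell\le Cb,\qquad\dot\ell\ge c\,\omega^2b.$$

***Proof:*** The assumptions give $a\le1/e$ and $b\ge c$. Using $|\sin(2j+1)x|\le(2j+1)|\sin x|$, we find $-\psi'(x)\asymp x$ on $[0,\pi/2]$. On that interval, therefore,

$$\psi(0)-\psi(x)\asymp x^2,\qquad\psi(x)\asymp\pi/2-x.\tag{5}$$

Let $X=\operatorname{dist}(\omega W,\pi\mathbb Z)$. Then $|\psi(\omega W)|=\psi(X)$ and $|\psi'(\omega W)|\asymp X$. Since $\omega W$ has variance at least $2\rho_0$, the density of $X$ on $[0,\pi/2]$ lies between $c$ and $C$.

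Write $T=b\psi(\omega W)+\xi$. Given $W$, the variable $\xi$ is centered and has variance at most $1/4$, and $Ee^{t\xi}\le e^{t^2/8}$ by Hoeffding's lemma. Hence

$$G(p):=E[\cosh T\mid W]\asymp e^{b\psi(X)},\qquad E[\cosh^2T\mid W]\le Ce^{2b\psi(X)}.$$

Integrating with (5) proves the first three claims.

For the last claim, (2) and integration by parts give $\dot m=\frac12E[p'^2\,d^2G/dp^2]$. With $g(j)=\cosh((j-L/2)/\sqrt L)$, the second-difference formula for Bernstein polynomials gives

$$\frac{d^2G}{dp^2}=2L(L-1)(\cosh L^{-1/2}-1)\,Eg\big(1+\mathrm{Bin}(L-2,p)\big)\ge\frac{L-1}e\,G,$$

because $g(j\pm1)\le e\,g(j)$. Since $Lp'^2\asymp\omega^2b^2X^2$,

$$\dot m\ge c\,\omega^2b^2E[X^2e^{b\psi(X)}]\ge c\,\omega^2b^{1/2}e^A\ge c\,\omega^2b\,m.\qquad\square$$

***Proof of Theorem 1:*** The upper bound follows from Lemma 2. For $\omega=\omega_0$ we have $b\asymp\sqrt L$, so (3) and Lemma 3 give $\mathcal I_L\ge\dot m^2/E\cosh^2T\ge cb^{3/2}$. $\square$

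***Proof of the upper bound in Theorem 2:*** The frequency in the scheme satisfies $\omega^2\asymp K$ and the hypothesis of Lemma 3. Moreover,

$$b\ge c\sqrt L\quad\text{if }L\le N^4,\qquad b\ge cN^2e^{\omega^2/2}\quad\text{if }L\ge N^4.\tag{6}$$

Put $\Delta=\hat\ell-\ell(\rho)$ and $V=\sqrt b/N$. Lemma 3 gives $E(e^\Delta-1)^2\le CV$. It also gives $\Delta\ge-Cb$, since $\hat\ell\ge0$.

First we bound the lower tail of $\Delta$. For $4\le t\le Cb$, the event $|T|\ge A-t/2$ has probability at least $c\sqrt{t/b}$. Indeed, it occurs when $A-b\psi(X)\le t/4$ and $|\xi|\le1$. By Chernoff's bound, except with probability $e^{-c\sqrt t/V}$, it occurs in a fraction at least $c/\sqrt b$ of the snapshots. In that case $e^\Delta\ge ce^{-t/2}$. Thus there is a constant $t_0$ such that

$$\Pr(\Delta\le-t)\le e^{-c\sqrt t/V}\qquad(t\ge t_0).\tag{7}$$

Since $|\Delta|\le C|e^\Delta-1|$ when $\Delta\ge-t_0$, it follows that $E\Delta^2\le C(V+V^4)$.

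Let $\Lambda=b(\hat\rho)/b(\rho)$. Then $\hat\rho-\rho=2\omega^{-2}\log\Lambda$ and $\Lambda\ge e^{-\omega^2/2}$. Lemma 3 gives $\dot\ell\ge c\dot b$, so $|\Lambda-1|\le C|\Delta|/b$. By (6),

$$E(\Lambda-1)^2\le C\Big(\frac1{Nb^{3/2}}+\frac1{N^4}\Big)\le C\Big(\frac1{NL^{3/4}}+\frac1{N^4}\Big).\tag{8}$$

It suffices to prove the same bound for $E\log^2\Lambda$. We have $|\log\Lambda|\le C|\Lambda-1|$ if $\Lambda\ge1/2$, or if $L/N^4$ is bounded by a constant. So assume $L/N^4$ is large and consider the event $\Lambda<1/2$. It forces $\Delta\le-cb$, and by (7) has probability at most $e^{-cN}$.

Suppose $\Lambda\le x$, where $e^{-\omega^2/2}\le x\le1/2$. Then $\hat\rho<\rho_1$, so $\hat\ell\le\ell(\hat\rho)\le Cxb$. As $xb\ge cN^2$ by (6), we obtain $|T_1|\le\hat\ell+\log2N\le Cxb$. By (5) and Chebyshev's inequality,

$$\Pr(\Lambda\le x)\le\Pr\big(\psi(X)\le C\sqrt x\big)+\Pr\big(|\xi|>b\sqrt x\big)\le C\sqrt x.$$

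Hence $E[\log^4\Lambda;\,\Lambda<1/2]\le C$. Cauchy–Schwarz now gives $E[\log^2\Lambda;\,\Lambda<1/2]\le Ce^{-cN}\le CN^{-4}$. Combining this with (8) and multiplying by $4\omega^{-4}$ completes the proof. $\square$

For the lower bound we need estimates for holomorphic functions. Write $F_r^*(x)=\max_{|z|\le r}|F(x+z)|$.

**Lemma 4.** *Let $D$ be a closed disc inside a concentric open disc $D^*$. Let $\mathcal J$ be a real interval whose complex $r_0$-neighborhood lies in $D$. Suppose $F$ is holomorphic on $D^*$, $|F|\le1$, and $\max_D|F|\ge e^{-\kappa}$. Then, for $0<r\le r_0$ and $t>0$,*

$$\int_{\mathcal J}\log\frac1{|F|}+\int_{\mathcal J}\Big|\operatorname{Im}\frac{F'}F\Big|\le C\kappa,\tag{9}$$

$$\big|\{x\in\mathcal J:F_r^*(x)>e^t|F(x)|\}\big|\le\frac{C\kappa r}t,\qquad \big|\{x\in\mathcal J:|F'/F|>t\}\big|\le\frac{C\kappa}t.\tag{10}$$

*Here $C$ depends only on the two discs.*

***Proof:*** Choose a disc $D_1$ strictly between $D$ and $D^*$. Jensen's formula, after a Möbius map moving a maximum point of $|F|$ on $D$ to the center, shows that $F$ has $d\le C\kappa$ zeros $z_j$ in $D_1$. Write $F=e^H\prod_j(z-z_j)$ there.

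The maximum principle on a disc between $D_1$ and $D^*$ gives $\operatorname{Re}H\le C\kappa$ on $D_1$. At the maximum point, $\operatorname{Re}H\ge-C\kappa$. Harnack's inequality then gives $|\operatorname{Re}H|+|H'|\le C\kappa$ on $D$. Each zero contributes at most a constant to each integral in (9), which proves (9).

Put $\zeta_j=\operatorname{Re}z_j+i(|\operatorname{Im}z_j|+r)$. For real $x$ and $|z|\le r$, we have $|x+z-z_j|\le|x+\operatorname{Re}z-\zeta_j|$. Using $\log|1+y|\le\operatorname{Re}y+|y|^2/2$,

$$\log\frac{F^*_r(x)}{|F(x)|}\le C\kappa r+r\Big|\sum_j\operatorname{Re}\frac1{x-\zeta_j}\Big|+\sum_j\Big(\log\frac{|x-\zeta_j|}{|x-z_j|}+\frac{r^2}{2|x-\zeta_j|^2}\Big).$$

Each term of the last sum is nonnegative and has integral at most $3\pi r/2$ over $\mathbb R$. The first sum is the Hilbert transform of a sum of Poisson kernels of total mass $\pi d$. Kolmogorov's theorem states that the Hilbert transform of $h$ exceeds $t$ in modulus on a set of measure at most $C\|h\|_1/t$. Together with Markov's inequality, this proves the first bound in (10). For the second, replace $t$ by $rt$, let $r\to0$, and use Fatou's lemma. $\square$

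We also use a weighted version. Let $d\nu=e^{-w^2/2}dw$ and $\|h\|=\max_{|z|\le1}|h(z)|$. Say that a nonzero entire function $h$ has *growth* $\kappa\ge1$ if $|h(z)|\le\|h\|e^{\kappa(1+|z|^2)}$ for all $z$. Then

$$\int\log_+\frac{\|h\|}{|h|}\,d\nu+\int\Big|\operatorname{Im}\frac{h'}h\Big|\,d\nu+\sup_{t>0}t\,\nu\{|h'/h|>t\}\le C\kappa.\tag{11}$$

To see this, apply Lemma 4 to $h(jz)e^{-\kappa(1+9j^2)}/\|h\|$, with $\mathcal J=[-1,1]$ and discs of radii 2 and 3. On $[-j,j]$, the three quantities with Lebesgue measure in place of $\nu$ are at most $C\kappa j^3$. Sum over $j\ge1$ with weights $e^{-(j-1)^2/2}$.

Now put $r_0=(1-\rho_1)/3$. Let $D$ and $D^*$ be centered at the midpoint of $\Theta$, with radii $|\Theta|/2+r_0$ and $|\Theta|/2+2r_0$. For a quantizer $f$, set

$$u=p',\qquad F(\rho)=u(0,\rho)+iu'(0,\rho).$$

Since $\operatorname{Re}(1-\rho)\ge r_0$ on $D^*$, the Gaussian convolution defining $p$ extends holomorphically to $\mathbb C\times D^*$. Bounding its kernel gives

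$$|u(z,\rho)|+|u'(z,\rho)|\le Ce^{C(\operatorname{Im}z)^2}.\tag{12}$$

The next lemma shows that a quantizer either has a very weak response or has limited resolution, however many sensors use it.

**Lemma 5.** *Let $\kappa\ge1$.*

*(a) If $\max_D|F|<e^{-\kappa}$, then $\mathcal I_L(\rho;f)\le C+CL^{3/4}e^{-c\kappa}$ on $\Theta$.*

*(b) If $\max_D|F|\ge e^{-\kappa}$ and $0<\delta\le\min(1/\kappa,|\Theta|/2)$, then for every $L$,*

$$\int_{\rho_0}^{\rho_1-\delta}\mathrm{TV}(P_\rho^f,P^f_{\rho+\delta})\,d\rho\le C\sqrt{\kappa\delta}.$$

***Proof:*** Since $u''=-2\dot u$, the Taylor series of $u$ in space is

$$u(z,\rho)=\sum_{j\ge0}(-2)^j\Big(\partial_\rho^ju(0,\rho)\frac{z^{2j}}{(2j)!}+\partial_\rho^ju'(0,\rho)\frac{z^{2j+1}}{(2j+1)!}\Big).$$

For $\rho\in\Theta$, the two derivatives are the real and imaginary parts of $F^{(j)}(\rho)$. Cauchy's estimate bounds them by $j!\,r^{-j}F_r^*(\rho)$. As $2^jj!/(2j)!\le1/j!$,

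$$|u(z,\rho)|\le(1+|z|)\,e^{|z|^2/r}F_r^*(\rho)\qquad(0<r\le r_0).\tag{13}$$

(a) Take $r=r_0$ in (13). Cauchy's estimate and $M\le C$ give $M(w)\le C\min(1,e^{-\kappa+Cw^2})$. Hence $E[M^{1/4}(1+W^2)]\le Ce^{-c\kappa}$, and Lemma 2 applies.

(b) First we show that the spatial growth is only $O(\sqrt\kappa)$ on average over $\rho$. Let $t_j=2^j\sqrt\kappa/r_0$ for $j\ge0$. Let $B(\rho)$ be the least $t_j$ for which $F^*_{1/t_j}(\rho)\le e^{t_j}|F(\rho)|$. By (12), Lemma 4 applies to $F/C$, and (10) gives $|\{B>t_j\}|\le C\kappa/t_j^2$. Summing over $j$,

$$\int_\Theta B\,d\rho\le C\sqrt\kappa.\tag{14}$$

Since $|F(\rho)|\le2\|u(\cdot,\rho)\|$, inequality (13) with $r=1/B$ shows that $u(\cdot,\rho)$ has growth $CB(\rho)$. So does

$$Q=u+i\sqrt\delta\,u'.$$

Indeed, Cauchy's estimate bounds $Q$ from above, and the identity $2u(z)=Q(z)+\overline{Q(\bar z)}$ gives $\|Q\|\ge\|u\|$.

For real arguments, let $\alpha=\arg Q$, so that $\alpha'=\operatorname{Im}(Q'/Q)$ and $\dot\alpha=\operatorname{Im}(\dot Q/Q)$. Note that $\sin^2\alpha\le\min(1,\delta|u'/u|^2)$. Applying (11) to $Q$ and to $u$ gives

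$$\int|\alpha'|\,d\nu\le CB,\qquad \int\sin^2\alpha\,d\nu\le\int_0^1\nu\big\{|u'/u|>\sqrt{t/\delta}\big\}\,dt\le CB\sqrt\delta.\tag{15}$$

Next we bound $\dot\alpha$. By (9), some $\rho_*\in\Theta$ satisfies $|F(\rho_*)|\ge e^{-C\kappa}$. Thus $\|u(\cdot,\rho_*)\|\ge e^{-C\kappa}$, and by (12) this function has growth $C\kappa$. For real $w$, the function $Q(w,\cdot)$ is bounded by $C$ on $D^*$, and $|Q(w,\rho_*)|\ge|u(w,\rho_*)|$. Using (9) in $\rho$ and then (11) in $w$,

$$\iint|\dot\alpha|\,d\rho\,d\nu\le C\int\Big(1+\log_+\frac1{|u(w,\rho_*)|}\Big)d\nu\le C\kappa.\tag{16}$$

Finally, we cut out the critical points of $p$. Define

$$\chi=\cos^2\alpha=\frac{u^2}{|Q|^2},\qquad\tau=\frac{\sin\alpha\cos\alpha}{\sqrt\delta}=\frac{uu'}{|Q|^2}.$$

On almost every line with $w$ or $\rho$ fixed, these are bounded ratios of real analytic functions, so their singularities on that line are removable.

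Let $G(p)\in[0,1]$ be the conditional probability of any event determined by $S$. By (2), $\chi\,\partial_\rho G(p)=-\frac12\tau\,\partial_wG(p)$ almost everywhere. Integrating in $\rho$, and by parts in $w$, gives

$$\Big[\int G(p)\chi\mu\,dw\Big]_\rho^{\rho+\delta}=\int_\rho^{\rho+\delta}\!\!\int G(p)\Big(\partial_\rho(\chi\mu)+\tfrac12(\tau\mu)'\Big).$$

Estimates (14)–(16) justify Fubini's theorem here. We have $|\dot\chi|\le|\dot\alpha|$, $|\tau|\le\delta^{-1/2}$, $|\tau'|\le\delta^{-1/2}|\alpha'|$ and $\mu\,dw\le C\,d\nu$. Restoring the parts weighted by $1-\chi=\sin^2\alpha$ and using (15), we get for almost every $\rho$

$$\mathrm{TV}(P_\rho^f,P_{\rho+\delta}^f)\le C\sqrt\delta\,\big(B(\rho)+B(\rho+\delta)\big)+C\int_\rho^{\rho+\delta}\Big(\frac B{\sqrt\delta}+\int|\dot\alpha|\,d\nu\Big).$$

By (14) and (16), the integral of the right side over $\rho$ is at most $C(\sqrt{\kappa\delta}+\kappa\delta)\le C\sqrt{\kappa\delta}$. $\square$

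***Proof of the lower bound in Theorem 2:*** Fix any design. Suppose the laws of all the data at $\rho$ and $\rho+\delta$ are within total variation $1/2$. Then, by Le Cam's two-point argument, every estimator has risk at least $\delta^2/16$ at one of the two points.

The total Fisher information is at most $CNL^{3/4}$. By (3), applied to all the data, we may take $\delta=c(NL^{3/4})^{-1/2}$. This gives the first term.

For the second term, take $\kappa=C_0K$ with $C_0$ large, and then $\delta=c_0/(N^2K)$ with $c_0$ small. Divide the snapshots according to the two cases of Lemma 5.

Since $L^{3/4}\le N^3e^K$, each snapshot in case (a) has information at most $CN^3$. Together these snapshots contribute total variation at most $CN^2\delta$, for every $\rho$.

Sum the bound in (b) over the remaining snapshots. This produces a single $\rho\in[\rho_0,\rho_1-\delta]$ at which their total variation distances add up to at most $CN\sqrt{\kappa\delta}$.

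Total variation is subadditive over independent observations. At this $\rho$, the distance for all the data is therefore at most $Cc_0+C\sqrt{C_0c_0}\le1/2$. Hence $R(N,L)\ge c/(N^4K^2)$. $\square$

**Remark 1.** By Theorem 1, the best Cramér–Rao bound obtainable by time-sharing groups of identical quantizers has order $1/(NL^{3/4})$. By Theorem 2, the minimax risk has this order if and only if $L=O(N^4)$. For fixed $N$, the risk has order $1/\log^2L$. Thus the impossibility result of [14] does not extend to arbitrary identical one-bit quantizers. However, root mean squared error $\epsilon$ from one snapshot requires $\log L\asymp1/\epsilon$.

**Remark 2.** The lower bounds on risk remain valid when the marginals contain further unknown parameters, since those parameters can be held fixed. The matching upper bound is proved for known marginals. Theorem 2 does not cover quantizers chosen by feedback.

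## 4 Examples

We now include the copula used in [10], extended to $L$ sensors and with known marginals transformed to be uniform. In its frailty representation [9], $W$ has the Gamma distribution with shape $1/\theta$ and unit scale, where $\theta>0$. Given $W=w$, the observations are independent with

$$\Pr(Y_i\le y\mid w)=e^{-wx},\qquad x=y^{-\theta}-1.$$

In this section the parameter is fixed and constants may depend on it. For the Clayton model, dots denote $\partial_\theta$. The proof of Lemma 1 applies to this model for smooth $v$ with compact support in $(0,\infty)$.

**Common thresholds.** For $f=\mathbf 1\{y\le t\}$, the response is $\Phi((t-W)/\sqrt{1-\rho})$ in the Gaussian model and $\exp(-W(t^{-\theta}-1))$ in the Clayton model. Each is a fixed function of one Gaussian or Gamma variable with finite Fisher information. By data processing, $\mathcal I_L=O(1)$. The same holds for any fixed finite collection of such groups, including the four in [10].

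**Split thresholds.** Give distinct thresholds $t_1,t_2$ to the two halves of the sensors. Whatever the value of $W$, their responses satisfy

$$\Phi^{-1}(p_1)-\Phi^{-1}(p_2)=\frac{t_1-t_2}{\sqrt{1-\rho}}\qquad\text{or}\qquad\frac{\log p_1}{\log p_2}=\frac{t_1^{-\theta}-1}{t_2^{-\theta}-1}.$$

Write either identity as $\Psi(p_1,p_2)=\lambda$. In both models $\dot\lambda\ne0$. Let $h=\zeta\cdot(\Psi-\lambda_*)$, where $\lambda_*$ is the true value and $\zeta\ge0$ is smooth and compactly supported in $(0,1)^2$, with $E\zeta(p_1,p_2)>0$.

Evaluate $h$ at the two empirical frequencies. Its second moment is $O(1/L)$, because $h$ is Lipschitz and $h(p_1,p_2)=0$. The derivative of its mean tends to $\dot\lambda\,E\zeta(p_1,p_2)\ne0$, because Bernstein polynomials converge in $C^1$. By (3), the information is at least $cL$ for large $L$. Revealing $W$ shows that it is at most $CL$.

The next result shows that identical quantizers also lose an unbounded factor in the Clayton model, although the loss is smaller than any power of $L$.

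**Proposition 1.** *For the Clayton model with known marginals and fixed $\theta>0$, as $L\to\infty$,*

$$Le^{-C\sqrt{\log L}}\le\sup_f\mathcal I_L(\theta;f)=o(L).$$

*The quantizer in the lower bound is randomized and depends on $\theta$ and $L$.*

***Proof:*** Suppose $\mathcal I_L(\theta;f_L)\ge\epsilon L$ along a subsequence. Pass to a further subsequence on which $f_L\to f$ weak-$*$ in $L^\infty(0,1)$. Then $p_L,p_L',\dot p_L$ converge pointwise to $p,p',\dot p$.

Fix $v$, and let $\sigma$ be the conditional score of one observation in the direction $\partial_\theta+v\partial_w$. It has a finite fourth moment, and Hölder's inequality gives

$$(\dot p_L+vp_L')^2/q_L\le C\sqrt{q_L}\,E[\sigma^4\mid W]^{1/2}.$$

Lemma 1 and dominated convergence yield $\epsilon\le E[(\dot p+vp')^2/q]$, where the right side is zero if $f=0$ or $f=1$.

If $f$ is constant, $v=0$ gives a contradiction. Otherwise, by uniqueness of Laplace transforms, $p$ is a nonconstant analytic function of $w$, so $p'$ has isolated zeros. Take $v=-\zeta\dot p/p'$, with smooth cutoffs $\zeta$ increasing to 1 off those zeros. The expectation tends to zero, again a contradiction.

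For the lower bound, we use $\theta\dot x=(1+x)\log(1+x)$ and

$$(1+x)\log(1+x)=x+\int_0^\infty(e^{-tx}-1+tx)\frac{e^{-t}}{t^2}\,dt.$$

These show that $e^{-wx}$, and hence by linearity every response $p$, satisfies

$$\theta\dot p(w)=wp'(w)-w\int_0^\infty\big(p(w+t)-p(w)-tp'(w)\big)\frac{e^{-t}}{t^2}\,dt.\tag{17}$$

Let $d$ be the least even integer with $d\ge\log L$. The Laguerre polynomial $\mathsf L_d$ satisfies the classical bound $|e^{-x}\mathsf L_d(2x)|\le1$ for $x\ge0$. Choose $f=\frac12+\frac12e^{-x}\mathsf L_d(2x)$, with $x$ computed at the given $\theta$. At this parameter its Laplace transform gives

$$P(w):=p(w)-\frac12=\frac w{2(w+1)}\Big(\frac{w-1}{w+1}\Big)^d\ge0.$$

On the complex disc $|z-w|\le2w/d$, the ratio $(z-1)/(z+1)$ changes by at most $4/d$. Since $3^{-d}\le1/L$, we have $|P(z)|\le C(P(w)+1/L)$ there. Split the integral in (17) at $t=w/d$ and apply Cauchy's estimates to obtain

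$$\theta\dot p\le Cd\,(P+1/L)\big(1+\log(1+d/w)\big)-w\int_{w/d}^\infty P(w+t)\frac{e^{-t}}{t^2}\,dt.$$

The last integral is nonnegative. For $w\in[1,2]$ it is at least $e^{-C\sqrt d}$, as one sees by restricting to $\sqrt d\le t\le2\sqrt d$.

Let $G(p)=\Pr(\mathrm{Bin}(L,p)>L/2)$. Then

$$0\le\frac{dG}{dp}=L\Pr\big(\mathrm{Bin}(L-1,p)=\lfloor L/2\rfloor\big)\le C\sqrt L\,e^{-cLP^2}.$$

In particular, $(P+1/L)\,dG/dp\le C$. For $w\in[1,2]$ we have $P\le1/L$, so $dG/dp\ge c\sqrt L$. Therefore

$$\partial_\theta\Pr(S>L/2)=E\Big[\frac{dG}{dp}\dot p\Big]+E\Big[G\frac{\dot\mu}\mu\Big]\le Cd^2-c\sqrt L\,e^{-C\sqrt d}.$$

The negative term dominates for large $L$, and (3) proves the lower bound. $\square$

## 5 Conclusion

For equicorrelated Gaussian sensors with known marginals and correlation bounded away from 0 and 1, we have found the minimax risk of nonadaptive groups of identical one-bit quantizers up to constants. A square wave raises the information per snapshot from the bounded amount given by fixed thresholds to order $L^{3/4}$. No choice of quantizer or number of groups improves this order, and realizing it requires at least order $L^{1/4}$ snapshots. In both the Gaussian and Clayton models, one-bit information of order $L$ requires the quantizers to differ across sensors within a snapshot. The exact order for the Clayton copula and the minimax risk with feedback remain open.
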